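\documentclass[12pt]{article}
\usepackage[height=220mm,width=150mm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Worst-case sample complexity of complex phase retrieval by $\ell_q$-analysis minimization in Parseval frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:}
Let $D\in\CC^{n\times N}$ be a Parseval frame. Phase retrieval by $\ell_q$-analysis minimization, $0<q\le1$, seeks a signal $x_0$ with $\|D^*x_0\|_0\le k$ from $m$ intensity measurements. Xia and Huo approached this problem through a dictionary restricted isometry property ($\ell_q$-DRIP). We ask how far $m$ can be lowered. First, we define two numbers $\kappa_k$ and $L_k$ from the column norms of $D$, and prove that $O(1+\kappa_k+qL_k)$ complex Gaussian measurements give uniform and stable recovery with high probability. For $k\le n$ this is $O(k+qk\log(n/k))$, however large $N$ is. For equal norms and $k\ge N/n$ it is $O\big(\frac{kn}{N}(1+q\log\frac Nk)\big)$. Next, for every possible list of column norms, we construct a Parseval frame for which no choice of measurement vectors improves this rate by more than an absolute factor, provided $k\ge16N/n$. For the same frame and range of $k$, our noise amplification $e^{O(L_k/m)}$ under Gaussian measurements is matched by a lower bound for all decoders, up to absolute constants in and before the exponent. Finally, for $2\le k\le n\le N/2$, we give Parseval frames for which the $\ell_q$-DRIP of order $(2,k)$, with a bounded ratio of constants, needs $m\gtrsim\min\{n,k+qk\log(N/k)\}$.

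\section{Introduction}\label{sec1}

\subsection{Sampling Rates for Sparse Phase Retrieval}

Let $A\in\CC^{m\times n}$ have rows $a_1^*,\dots,a_m^*$. On the space $\mathbb{H}^{n\times n}$ of Hermitian matrices, define
\begin{equation}\label{map}
\cA(X):=(a_1^*Xa_1,\dots,a_m^*Xa_m).
\end{equation}
In phase retrieval one observes $y=\cA(x_0x_0^*)+\xi$ with $\|\xi\|_2\le\varepsilon$, and estimates $x_0\in\CC^n$ in the distance $\dist(x,x_0):=\min_{t\in\RR}\|e^{it}x-x_0\|_2$. We call $\cA$ Gaussian if the $a_i$ are independent standard complex Gaussian vectors, with density $\pi^{-n}e^{-\|a\|_2^2}$.

For $k$-sparse signals, the order of $m$ is well understood. Voroninski and Xu \cite{VX} obtained the rate $k\log(en/k)$ for $\ell_1$ minimization over the reals, and Xia and Xu \cite{XX21} obtained it over the complex field. Xia and Zhou \cite{XZ} showed that $\ell_q$ minimization needs only $O(k+qk\log(en/k))$ Gaussian intensities. This is the rate of Chartrand and Staneva \cite{CS} for linear measurements, and Foucart, Pajor, Rauhut and Ullrich \cite{FPRU} proved that it is necessary even when the phases are known. More recently, Xia and Xu \cite{XX25} treated signals that are only approximately sparse, with $O(k\log(en/k))$ measurements.

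\subsection{Sampling Rates for Dictionary-Sparse Phase Retrieval}

Let $D=(d_1,\dots,d_N)\in\CC^{n\times N}$ be a Parseval frame, that is, $DD^*=I_n$. For $0<q\le1$, the $\ell_q$-analysis model is
\begin{equation}\label{model}
\min_{x\in\CC^n}\|D^*x\|_q^q\qquad\mbox{subject to}\qquad\|\cA(xx^*)-y\|_2\le\varepsilon.
\end{equation}
Gao \cite{Gao} and Cao and Huang \cite{CH} studied the stability of such models for real signals, and Godeme and Fadili \cite{GF} considered convex analysis regularizers in real Parseval frames. Xia and Huo \cite{XH} took up the complex case and introduced the $\ell_q$-DRIP, which we recall in Sect.~\ref{sec4}. Their proofs use that $x_0$ lies in
\[
\Sigma_k:=\{x\in\CC^n:\|D^*x\|_0\le k\},
\]
and we work with this class. Remark~\ref{synthesis} explains why it cannot be replaced by the set of sparse combinations of columns.

For linear measurements and tight frames, Cand\`es et al.\ \cite{CENR} and Kabanava and Rauhut \cite{KR} obtained uniform recovery at the rate $k\log(eN/k)$. Lin and Li \cite{LL} lowered this to $k+qk\log(N/k)$ for $\ell_q$-analysis. These rates grow with $N$, and they allow no compression when $k\ge n$, which is common in very redundant frames. Genzel, Kutyniok and M\"arz \cite{GKM} gave a finer upper bound, in terms of the Gram matrix, for one fixed signal, linear measurements and $q=1$. For equal-norm Parseval frames their Proposition~2.7 yields the order $\frac{kn}{N}\log\frac{eN}{k}$, so in that setting the gain from redundancy is due to them.

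The paper \cite{XH} asserts that Gaussian maps have the $\ell_q$-DRIP once $m\gtrsim k+qk\log(n/k)$, with the dimension $n$ in place of $N$. This assertion prompted the present work. We show that it fails if the ratio of the DRIP constants is to stay bounded. Nevertheless the model (\ref{model}) does succeed at that rate, and often far below it. In terms of the numbers $\kappa_k$ and $L_k$ of Definition~\ref{def}, which depend only on the column norms, we prove the following.
\begin{itemize}
\item For every Parseval frame, $O(1+\kappa_k+qL_k)$ Gaussian measurements recover all of $\Sigma_k$ with high probability. The recovery is stable under noise and approximate sparsity (Theorem~\ref{upper}).
\item For every list of column norms, there is a Parseval frame with these norms for which (\ref{model}) needs $(\kappa_k+qL_k)/200$ measurements of the form (\ref{map}) whenever $k\ge16N/n$. For this frame and range, and Gaussian measurements, no decoder avoids a noise amplification exponential in $L_k/m$ (Theorem~\ref{lower}).
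\item The $\ell_q$-DRIP of order $(2,k)$ always needs $m\ge2\min\{k,n\}-1$. For some frames, with $2\le k\le n\le N/2$ and a bounded ratio of constants, it needs $m\gtrsim\min\{n,k+qk\log(N/k)\}$ (Theorem~\ref{drip}).
\end{itemize}
The constants in the first two results are absolute; in particular they do not depend on $q$.

The main difficulty is to obtain the factor $q$ together with the gain from redundancy. This calls for an entropy bound at scales as small as $e^{-1/q}$, and counting supports costs $\log\binom Nk$, which is too much. We instead bound the Wills functional by the Brascamp--Lieb inequality. The use of that inequality for sections of unit balls goes back to Ball \cite{Ball}, and it was applied to the Wills functional of convex bodies in \cite{AHY}. The relation of this functional to Gaussian widths and covering numbers is developed by Vitale \cite{Vit} and Mourtada \cite{Mou}. Our lower bounds combine a frame construction of the type in \cite{FMPS} with the volume argument of \cite{FPRU}. Packing arguments for noise amplification in the analysis model appear in \cite{GPV}.

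Sect.~\ref{sec2} proves the recovery guarantee, and Sect.~\ref{sec3} constructs the frames that match it. Sect.~\ref{sec4} treats the $\ell_q$-DRIP, and Sect.~\ref{sec5} lists what remains open.

\section{Sufficient Number of Measurements}\label{sec2}

Zero columns and the order of the columns play no role in (\ref{model}). We therefore assume that $c_j:=\|d_j\|_2^2$ satisfies
\begin{equation}\label{profile}
1\ge c_1\ge\dots\ge c_N>0,\qquad c_1+\dots+c_N=n.
\end{equation}
Here the bound $c_1\le1$ and the value of the sum follow from $DD^*=I_n$.

\begin{Definition}\label{def}
Put $\kappa_0:=0$ and $\kappa_j:=c_1+\dots+c_j$. For an integer $1\le k\le N$, set
\[
\lambda_j:=\frac{k\kappa_j}{j}\quad(k\le j\le N),\qquad L_k:=\max_{k\le j\le N}\lambda_j\log\frac{ej}{k}.
\]
\end{Definition}

The sequence $\lambda_j$ is non-increasing, with $\lambda_k=\kappa_k\le\min\{k,n\}$ and $\lambda_N=kn/N$. Since $j/k\le n/\lambda_j$ and $\lambda\mapsto\lambda\log(en/\lambda)$ increases on $(0,n]$, we have
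\begin{equation}\label{Lbound}
\kappa_k\le L_k\le\kappa_k\log\frac{en}{\kappa_k},\qquad\mbox{and}\qquad L_k\le k\log\frac{en}{k}\quad\mbox{if }k\le n.
\end{equation}
For equal norms, $\kappa_k=\frac{kn}{N}$ and $L_k=\frac{kn}{N}\log\frac{eN}{k}$. Every $x\in\Sigma_k$ satisfies $\|x\|_2^2=\|D^*x\|_2^2\le\kappa_k\|x\|_2^2$, so $\Sigma_k=\{0\}$ unless $\kappa_k\ge1$.

Write $\sigma_k(z)_q:=\min\{\|z-z'\|_q:\|z'\|_0\le k\}$.

\begin{Theorem}\label{upper}
There is an absolute constant $C$ with the following property. Let $D\in\CC^{n\times N}$ be a Parseval frame, $1\le k\le N$ and $0<q\le1$. Let $\cA$ be Gaussian with
\[
m\ge C\max\{1,\kappa_k,qL_k\}.
\]
Then, with probability at least $1-2e^{-m/2}$, for all $x_0\in\CC^n$, $\varepsilon\ge0$ and $\|\xi\|_2\le\varepsilon$, every solution $\hat x$ of (\ref{model}) satisfies
\begin{equation}\label{altA}
\dist(\hat x,x_0)\le\frac{\sigma_k(D^*x_0)_q}{k^{1/q-1/2}}
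\end{equation}
or
\begin{equation}\label{altB}
\max\big\{\|\hat x\hat x^*-x_0x_0^*\|_F,\ \|x_0\|_2\dist(\hat x,x_0)\big\}\le175\,e^{CL_k/m}\frac{\varepsilon}{\sqrt m}.
\end{equation}
In particular, (\ref{altB}) holds for all $x_0\in\Sigma_k$.
\end{Theorem}

The proof uses three lemmas. The first is the geometric Brascamp--Lieb inequality, applied to the real planes $\CC u_j$ in $\RR^{2n}$.

\begin{Lemma}[\cite{Ball,Barthe}]\label{BL}
Let $u_j\in\CC^n$ be unit vectors and $c_j>0$, with $\sum_jc_ju_ju_j^*=I_n$. For integrable functions $f_j:\CC\to[0,\infty)$,
\[
\int_{\CC^n}\prod_jf_j(u_j^*g)^{c_j}\,dg\le\prod_j\Big(\int_{\CC}f_j\Big)^{c_j}.
\]
\end{Lemma}

Let $g$ be a standard complex Gaussian vector. The Gaussian width of a nonempty compact set $K\subset\CC^n$ is $w(K):=\EE\sup_{h\in K}\re g^*h$. Its Wills functional, in the normalization we need, is
\begin{equation}\label{wills}
W(K):=\pi^{-n}\int_{\CC^n}\sup_{h\in K}e^{-\|x-h\|_2^2}\,dx=\EE\exp\sup_{h\in K}\big(2\re g^*h-\|h\|_2^2\big).
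\end{equation}
For $0<p\le1$ and $\theta\ge1$, let
\[
K_p(\theta):=\{h\in\CC^n:\|h\|_2\le1,\ \|D^*h\|_p^p\le\theta k^{1-p/2}\}.
\]

\begin{Lemma}\label{key}
If $B\ge\max\{1,\kappa_k/p,L_k\}$ and $t\ge1$, then
\[
\log W\big(t\sqrt B\,K_p(\theta)\big)\le12\,\theta t^pB.
\]
\end{Lemma}

\begin{proof}
Put $\tau:=4B/k$. For $\zeta,z\in\CC$ we have
\begin{align}
|\zeta-z|^2+t^{-2}|z|^2&\ge|\zeta|^2/(1+t^2),\label{sc1}\\
|\zeta-z|^2+2\tau^{1-p/2}|z|^p&\ge\min\{|\zeta|^2,\tau^{1-p/2}|\zeta|^p\}.\label{sc2}
\end{align}
The first follows from the Cauchy--Schwarz inequality. For the second, rescale so that $\tau=1$, and put $\alpha=|\zeta-z|$ and $\beta=|z|$. The function $\omega(s)=\min\{s^2,s^p\}$ is increasing and $2$-Lipschitz on $[0,\infty)$. If $\beta\le1$, then $\omega(\alpha+\beta)\le\alpha^2+2\beta\le\alpha^2+2\beta^p$. If $\beta>1$, then $\omega(\alpha+\beta)\le\alpha^p+\beta^p\le\alpha^2+1+\beta^p\le\alpha^2+2\beta^p$. This proves (\ref{sc2}).

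Let $h\in t\sqrt BK_p(\theta)$ and $z=D^*h$. Then
\[
t^{-2}\sum_{j\le k}|z_j|^2+2\tau^{1-p/2}\sum_{j>k}|z_j|^p\le B+8\theta t^pB\le9\theta t^pB.
\]
For $x\in\CC^n$, add the identity $\sum_j|d_j^*x-z_j|^2=\|x-h\|_2^2$, and apply (\ref{sc1}) for $j\le k$ and (\ref{sc2}) for $j>k$. With $u_j:=d_j/\sqrt{c_j}$ and $b_j:=\tau/c_j$, we get
\[
\|x-h\|_2^2+9\theta t^pB\ge\sum_{j=1}^Nc_jF_j(u_j^*x),
\]
where
\[
F_j(\zeta):=\begin{cases}|\zeta|^2/(1+t^2),&j\le k,\\ \min\{|\zeta|^2,b_j^{1-p/2}|\zeta|^p\},&j>k.\end{cases}
\]
The lower bound does not involve $h$. As $\sum_jc_j=n$, Lemma~\ref{BL} gives
\begin{equation}\label{afterBL}
\log W\big(t\sqrt BK_p(\theta)\big)\le9\theta t^pB+\sum_{j=1}^Nc_j\log J_j,\qquad J_j:=\frac1\pi\int_{\CC}e^{-F_j}.
\end{equation}

For $j\le k$ we have $J_j=1+t^2\le(1+t^p)^{2/p}$. These indices contribute at most $2\kappa_kt^p/p\le2t^pB$ to the sum.

For $j>k$ we have $kc_j\le\lambda_j\le\kappa_k$. Hence $b_j\ge4B/\lambda_j$, and the assumption on $B$ gives
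\[
b_j\ge\frac4p\qquad\mbox{and}\qquad b_j\ge4\log\frac{ej}{k}.
\]
By the first bound, $b_j(s/b_j)^{p/2}\ge b_j+2\log(s/b_j)$ for $s\ge b_j$. Substituting $s=|\zeta|^2$, we find
\[
J_j\le\int_0^{b_j}e^{-s}\,ds+e^{-b_j}\int_{b_j}^\infty\frac{b_j^2}{s^2}\,ds\le1+b_je^{-b_j}.
\]
By the second bound,
\[
\sum_{j>k}c_j\log J_j\le\tau\sum_{j>k}e^{-b_j}\le\tau\sum_{j>k}\Big(\frac{k}{ej}\Big)^4\le\frac{\tau k}{3e^4}\le B.
\]
Inserting both contributions in (\ref{afterBL}) proves the lemma.
\end{proof}

\begin{Lemma}\label{entropy}
Let $B\ge\max\{1,\kappa_k/p,L_k\}$. Then $w(K_p(\theta))\le7\theta\sqrt B$. Moreover, for $0<\delta\le1$, the set $K_p(\theta)$ contains a Euclidean $\delta$-net with at most $\exp(1024\,\theta^2\delta^{-2p}B)$ points.
\end{Lemma}

\begin{proof}
Jensen's inequality in (\ref{wills}) and Lemma~\ref{key} with $t=1$ give
\[
2\sqrt B\,w(K_p(\theta))-B\le12\theta B,
\]
which implies the first claim.

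For the second, put $b:=\theta\delta^{-p}\ge1$, $t:=64b/\delta$ and $K:=t\sqrt BK_p(\theta)$. Then $\theta t^p\le64b^2$, so $W(K)\le\exp(768b^2B)$. Suppose that $K_p(\theta)$ contains $P:=\lfloor\exp(1024b^2B)\rfloor$ points at mutual distances at least $\delta$. Their dilates $v_1,\dots,v_P\in K$ have mutual distances at least $64b\sqrt B$. For $l\ne i$, the Gaussian tail bound gives
\[
\PP\big(\|v_i+g-v_l\|_2\le\|g\|_2\big)\le\tfrac12e^{-\|v_i-v_l\|_2^2/4}\le\frac1{2P}.
\]
So $v_i+g$ lies in the open Voronoi cell $V_i$ of $v_i$ with probability at least $1/2$. The cells are disjoint, and therefore
\[
W(K)\ge\sum_{i=1}^P\pi^{-n}\int_{V_i}e^{-\|x-v_i\|_2^2}\,dx\ge\frac P2\ge\frac14\exp(1024b^2B).
\]
This is impossible because $b^2B\ge1$. A maximal $\delta$-separated subset of $K_p(\theta)$ thus has fewer than $P$ points, and it is a $\delta$-net.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
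We take $C=10^{12}$, with no attempt at optimization. Set
\[
p:=\min\Big\{1,\frac{m}{CL_k}\Big\},\qquad B:=\frac{m}{Cp},\qquad\delta:=\frac{pe^{-1/p}}{576}.
\]
The assumption on $m$ gives $q\le p\le1$ and $B\ge\max\{1,\kappa_k/p,L_k\}$. Since $p^{-p}\le e^{1/e}$, we have $\delta^{-p}\le2300$. Let $K:=K_p(4)$ and $K':=K_p(18400)\supset K$. By the subadditivity of $\|\cdot\|_p^p$,
\begin{equation}\label{diff}
u,u_0\in K,\quad\|u-u_0\|_2\le\delta\qquad\Longrightarrow\qquad u-u_0\in\delta K'.
\end{equation}

\textbf{Step 1}: Bound $A$ from above on $K'$.

Consider the Gaussian process $\re v^*Ah$, indexed by $h\in K'$ and unit vectors $v\in\CC^m$. Its increments have variance
\[
\tfrac12\|vh^*-v'h'^*\|_F^2\le\|v-v'\|_2^2+\|h-h'\|_2^2.
\]
The right side is the variance of the increments of $\sqrt2\re(g^*h+g'^*v)$, where $g$ and $g'$ are independent standard complex Gaussian vectors. The Sudakov--Fernique inequality gives $\EE\sup_{h\in K'}\|Ah\|_2\le\sqrt2(\sqrt m+w(K'))$. The supremum is $1$-Lipschitz in $A$ for the Frobenius norm. By Gaussian concentration and Lemma~\ref{entropy}, with probability at least $1-e^{-m}$,
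\begin{equation}\label{Aupper}
\sup_{h\in K'}\|Ah\|_2\le(1+\sqrt2)\sqrt m+7\sqrt2\cdot18400\sqrt B\le3\sqrt{m/p}.
\end{equation}

\textbf{Step 2}: Bound $\cA$ from below on matrices built from $K$.

Fix a Hermitian matrix $H_0$ of rank at most two with $\|H_0\|_F\ge1$. Then $a_i^*H_0a_i$ is a linear combination of two independent standard exponential variables, and one coefficient has modulus at least $1/\sqrt2$. Its density is therefore at most $\sqrt2$. The $\ell_1$ ball of radius $\gamma m$ in $\RR^m$ has volume $(2\gamma m)^m/m!\le(2e\gamma)^m$. Taking $\gamma=e^{-1/p}/8$, we obtain
\[
\PP\Big(\frac1m\|\cA(H_0)\|_1\le\frac{e^{-1/p}}8\Big)\le(2\sqrt2\,e\gamma)^m\le e^{-m/p}.
\]
By Lemma~\ref{entropy}, $K$ contains a $\delta$-net with at most $\exp(10^{11}B)=e^{m/(10p)}$ points. So, with probability at least $1-e^{-m/2}$,
\begin{equation}\label{net}
\frac1m\|\cA(H_0)\|_1\ge\frac{e^{-1/p}}8
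\end{equation}
for all $H_0=u_0v_0^*+v_0u_0^*$ with $u_0,v_0$ in the net and $\|H_0\|_F\ge1$. From now on assume (\ref{Aupper}) and (\ref{net}).

Let $u,v\in K$ be unit vectors with $u^*v\in\RR$, and let $H:=uv^*+vu^*$. Then $\|H\|_F^2=2+2(u^*v)^2\ge2$. Choose net points $u_0,v_0$ within $\delta$ of $u,v$. The corresponding $H_0$ satisfies $\|H_0\|_F\ge\sqrt2-4\delta\ge1$. By the Cauchy--Schwarz inequality, (\ref{diff}) and (\ref{Aupper}),
\begin{align*}
\|\cA(H-H_0)\|_1&\le2\|A(u-u_0)\|_2\|Av\|_2+2\|Au_0\|_2\|A(v-v_0)\|_2\\
&\le\frac{36\delta m}{p}=\frac{me^{-1/p}}{16}.
\end{align*}
Together with (\ref{net}), this shows that for all such $u$ and $v$,
\begin{equation}\label{Alower}
\frac1m\|\cA(uv^*+vu^*)\|_1\ge\frac{e^{-1/p}}{16}.
\end{equation}

\textbf{Step 3}: Apply (\ref{Alower}) to a solution.

Multiply $\hat x$ by a phase so that $\hat x^*x_0\ge0$, and put $h_\pm:=\hat x\pm x_0$. Then $h_+^*h_-\in\RR$, $\|h_-\|_2=\dist(\hat x,x_0)$, $\|h_+\|_2\ge\max\{\|h_-\|_2,\|x_0\|_2\}$, and
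\begin{equation}\label{factor}
h_+h_-^*+h_-h_+^*=2(\hat x\hat x^*-x_0x_0^*).
\end{equation}
Suppose that (\ref{altA}) fails, and write $\sigma:=\sigma_k(D^*x_0)_q$. Then $\sigma^q<k^{1-q/2}\|h_\pm\|_2^q$ for both signs.

Let $T$ index the $k$ entries of $D^*x_0$ of largest modulus. Take $h\in\{h_+,h_-\}$ and $z:=D^*h$. Since $x_0$ is feasible,
\[
\|(D^*x_0)_T\|_q^q+\sigma^q\ge\|D^*\hat x\|_q^q\ge\|(D^*x_0)_T\|_q^q-\|z_T\|_q^q+\|z_{T^c}\|_q^q-\sigma^q.
\]
Hence $\|z\|_q^q\le2\|z_T\|_q^q+2\sigma^q\le4k^{1-q/2}\|h\|_2^q$. H\"older's inequality with $\vartheta=(2-p)/(2-q)\in(0,1]$ now gives
\[
\|z\|_p^p\le\big(\|z\|_q^q\big)^\vartheta\big(\|z\|_2^2\big)^{1-\vartheta}\le4k^{1-p/2}\|h\|_2^p.
\]
Thus both $h_+/\|h_+\|_2$ and $h_-/\|h_-\|_2$ lie in $K$. By (\ref{Alower}) and (\ref{factor}),
\[
\frac{e^{-1/p}}{16}\|h_+\|_2\|h_-\|_2\le\frac2{\sqrt m}\|\cA(\hat x\hat x^*-x_0x_0^*)\|_2\le\frac{4\varepsilon}{\sqrt m}.
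\]
The left side of (\ref{altB}) is at most $\|h_+\|_2\|h_-\|_2$. Since $1/p\le1+CL_k/m$ and $64e<175$, the bound (\ref{altB}) follows.
\end{proof}

\begin{Remark}
For $D=I$, Theorem~\ref{upper} gives the rates of \cite{XX21,XZ}. By (\ref{Lbound}), these rates suffice for every Parseval frame when $k\le n$. Linear measurements determine the intensities, so exact recovery of $\Sigma_k$ from complex Gaussian linear measurements also holds at the rate of Theorem~\ref{upper}.
\end{Remark}

\begin{Remark}
Any dictionary of rank $n$ is covered if the measurements may be adapted to it. With $Q=DD^*$, apply Theorem~\ref{upper} to the frame $Q^{-1/2}D$ and the signal $Q^{1/2}x_0$. This gives exact recovery of $\Sigma_k$ from noiseless measurements with Gaussian vectors $a_i$ of covariance $Q$, where now $c_j=d_j^*Q^{-1}d_j$.
\end{Remark}

\section{Necessary Number of Measurements}\label{sec3}

We now show that the column norms cannot yield a better rate when $k\ge16N/n$. The lower bound also says something for smaller $k$. If $\kappa_k\ge16$, put
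\[
L_k':=\max\Big\{\lambda_j\log\frac{ej}{k}:\ k\le j\le N,\ \lambda_j\ge16\Big\}.
\]
When $k\ge16N/n$, every $\lambda_j$ is at least $16$, so $\kappa_k\ge16$ and $L_k'=L_k$. For equal norms this restriction is mild, since $\Sigma_k=\{0\}$ when $k<N/n$.

\begin{Theorem}\label{lower}
For every sequence satisfying (\ref{profile}), there is a Parseval frame $D\in\CC^{n\times N}$ with $\|d_j\|_2^2=c_j$ such that the following hold for all $k$ with $\kappa_k\ge16$.
\begin{enumerate}
\item[(i)] Let $0<q\le1$, and let $a_1,\dots,a_m\in\CC^n$ be arbitrary. If every $x_0\in\Sigma_k$ is a solution of (\ref{model}) with $y=\cA(x_0x_0^*)$ and $\varepsilon=0$, then
\[
m\ge\frac{\kappa_k+qL_k'}{200}.
\]
\item[(ii)] Let $\cA$ be Gaussian. With probability at least $9/10$, whenever a map $\Delta:\RR^m\to\mathbb{H}^{n\times n}$ and numbers $\varepsilon,\Gamma>0$ satisfy
\begin{equation}\label{decoder}
\|\Delta(\cA(x_0x_0^*)+\xi)-x_0x_0^*\|_F\le\frac{\Gamma\varepsilon}{\sqrt m}\quad\mbox{for all }x_0\in\Sigma_k,\ \|\xi\|_2\le\varepsilon,
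\end{equation}
we have $\Gamma\ge\frac1{64}\exp\big(\frac{L_k'}{64m}\big)$.
\end{enumerate}
\end{Theorem}

We need a combinatorial lemma, and a frame that has many signals with disjoint coefficient supports.

\begin{Lemma}[\cite{FPRU}]\label{code}
For integers $1\le r<M$, there is a family $\cF$ of $r$-element subsets of $\{1,\dots,M\}$ such that $|\cF|\ge(M/(4r))^{r/2}$ and $|S\cap S'|<r/2$ for all distinct $S,S'\in\cF$.
\end{Lemma}

\begin{Lemma}\label{frame}
For every sequence satisfying (\ref{profile}), there is a Parseval frame $D$ with $\|d_j\|_2^2=c_j$ and the following property. Let $1\le k\le j\le N$ with $\lambda_j\ge16$, and put $r:=\lfloor\lambda_j/16\rfloor$. Then there are $M\ge2rj/k$ nonzero vectors $x_1,\dots,x_M\in\CC^n$ such that the supports of the $D^*x_i$ are disjoint and have at most $k/(2r)$ elements each.
\end{Lemma}

\begin{proof}
We choose the columns one at a time, so that $Q_i:=\sum_{l\le i}d_ld_l^*$ has $\lfloor\kappa_i\rfloor$ eigenvalues equal to $1$, one eigenvalue $\kappa_i-\lfloor\kappa_i\rfloor$ if $\kappa_i$ is not an integer, and no other nonzero eigenvalue. This holds for $Q_0=0$.

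Suppose that it holds for some $i<N$. Write $Q_i=\Pi+\gamma ff^*$, where $\Pi$ is an orthogonal projection of rank $\lfloor\kappa_i\rfloor<n$, $0\le\gamma<1$, and $f\in\ker\Pi$ is a unit vector. Let $c:=c_{i+1}$. If $\gamma+c\le1$, take $d_{i+1}=\sqrt c\,f$. Otherwise $\gamma>0$ and $\lfloor\kappa_i\rfloor+2\le n$, so there is a unit vector $f'\in\ker\Pi$ orthogonal to $f$. The number $\beta:=(\gamma+c-1)/\gamma$ lies in $(0,c]$, because $(1-\gamma)(1-c)\ge0$. Take
\[
d_{i+1}=\sqrt{c-\beta}\,f+\sqrt\beta\,f'.
\]
On the span of $f$ and $f'$, the matrix $Q_{i+1}$ has trace $\gamma+c$ and determinant $\gamma\beta=\gamma+c-1$. Its eigenvalues there are $1$ and $\gamma+c-1$, which completes the induction. In particular $Q_N=I_n$.

Suppose that $\kappa_{i'}-\kappa_i\ge2$. The spaces $\ker Q_i$ and $\ker(I_n-Q_{i'})$ have dimensions $n-\lceil\kappa_i\rceil$ and $\lfloor\kappa_{i'}\rfloor$, whose sum exceeds $n$. They therefore share a vector $x\ne0$, and $d_l^*x=0$ for $l\le i$ and for $l>i'$. So every interval of indices on which the $c_l$ sum to at least $2$ contains the support of some nonzero $D^*x$.

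Now cut $\{1,\dots,j\}$, from the left, into $R$ intervals with sums in $[2,3)$ and a remainder with sum less than $2$. Since $\kappa_j\ge\lambda_j\ge16$, we have $R\ge(\kappa_j-2)/3\ge\kappa_j/4$. At least $R/2$ of the intervals have length at most
\[
\frac{2j}{R}\le\frac{8j}{\kappa_j}=\frac{8k}{\lambda_j}\le\frac{k}{2r}.
\]
Choose one vector for each of them. Their number is at least $\kappa_j/8=\lambda_jj/(8k)\ge2rj/k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Take $D$ from Lemma~\ref{frame}. In the notation of that lemma, every linear combination of at most $2r$ of the $x_i$ lies in $\Sigma_k$. The $x_i$ are orthogonal because $D^*$ is an isometry. Also $r\ge\lambda_j/32$.

\textbf{Step 1}: Count dimensions and choose a large family of signals.

Lemma~\ref{frame} with $j=k$ shows that $\Sigma_k$ contains a subspace of dimension at least $\kappa_k/16$. Under the assumption of (i), $A$ is injective on this subspace, since otherwise $0$ would be feasible for some nonzero $x_0\in\Sigma_k$. The same is true under (\ref{decoder}), since otherwise all multiples of some nonzero $x_0\in\Sigma_k$ would have the same measurements. In both cases
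\begin{equation}\label{dim}
\kappa_k\le16m.
\end{equation}

Next apply Lemma~\ref{frame} at an index $j$ that attains $L_k'$. Let $\cF$ be given by Lemma~\ref{code} for the resulting $r$ and $M$, and put $P:=|\cF|\ge1$. Since $M/(4r)\ge j/(2k)$ and $\log(2e)<2$,
\begin{equation}\label{logP}
\log P\ge\frac{\lambda_j}{64}\log\frac{j}{2k}\ge\frac{L_k'-2\kappa_k}{64}\ge\frac{L_k'}{64}-\frac m2,
\end{equation}
where the last inequality uses (\ref{dim}). For $S\in\cF$ write $x_S:=\sum_{i\in S}x_i$.

\textbf{Step 2}: Prove (i).

Normalize so that $\|D^*x_i\|_q=1$. On the range of $A$, define
\[
\nu(v):=\min\{\|D^*x\|_q^q:Ax=v\}.
\]
This function is even, subadditive and $q$-homogeneous. Its unit ball is a compact neighborhood of $0$ in a space of real dimension at most $2m$. If $Ax=Ax_0$, then $x$ is feasible for the data of $x_0$. The assumption of (i) therefore gives $\nu(Ax_0)=\|D^*x_0\|_q^q$ for all $x_0\in\Sigma_k$. In particular, for distinct $S,S'\in\cF$,
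\[
\nu(Ax_S)=r,\qquad\nu(Ax_S-Ax_{S'})=2r-2|S\cap S'|>r.
\]
The sets $\{v:\nu(v-Ax_S)\le r/2\}$ are thus disjoint and lie in $\{v:\nu(v)\le3r/2\}$. Comparing volumes gives $P\le3^{2m/q}$. By (\ref{dim}) and (\ref{logP}),
\[
\kappa_k+qL_k'\le(16+128\log3+32)m\le200m.
\]

\textbf{Step 3}: Prove (ii).

Normalize instead so that $\|x_i\|_2=1$, and put $X_S:=x_Sx_S^*/r$. Then $\|X_S\|_F=1$, and $\|X_S-X_{S'}\|_F^2=2-2|S\cap S'|^2/r^2\ge1$ for $S\ne S'$. We have $\EE\|\cA(X_S)\|_2^2=2m$. By Markov's inequality, with probability at least $9/10$ the average of $\|\cA(X_S)\|_2^2$ over $\cF$ is at most $20m$. On this event, at least $P/2$ of the points $\cA(X_S)$ have norm at most $\sqrt{40m}$.

Assume (\ref{decoder}), and let $X=xx^*$ and $X'=x'x'^*$ with $x,x'\in\Sigma_k$. If $\|\cA(X-X')\|_2\le2\varepsilon$, then applying $\Delta$ to $\cA(X+X')/2$ shows that $\|X-X'\|_F\le2\Gamma\varepsilon/\sqrt m$. Since $\Sigma_k$ is a cone, rescaling gives
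\[
\|\cA(X-X')\|_2\ge\frac{\sqrt m}{\Gamma}\|X-X'\|_F\qquad\mbox{for all }x,x'\in\Sigma_k.
\]
So the points $\cA(X_S)$ are at distance at least $\sqrt m/\Gamma$ from each other and from $0$. It follows that $\sqrt{40}\,\Gamma\ge1$, and a comparison of volumes in $\RR^m$ gives
\[
P/2\le(1+2\sqrt{40}\,\Gamma)^m\le(19\Gamma)^m.
\]
Hence $\Gamma\ge P^{1/m}/38$. The claim follows from (\ref{logP}) and $38\sqrt e<64$.
\end{proof}

\begin{Remark}
Theorems~\ref{upper} and \ref{lower} determine, up to absolute factors, the number of measurements that (\ref{model}) needs for the worst frame in each of the following classes.
\begin{center}
\begin{tabular}{lll}
Parseval frames in $\CC^{n\times N}$ & Range of $k$ & Order of $m$\\ \hline
with prescribed norms & $16N/n\le k\le N$ & $\kappa_k+qL_k$\\
with equal norms & $16N/n\le k\le N$ & $(kn/N)(1+q\log(N/k))$\\
all, for any fixed $N\ge n$ & $16\le k<n$ & $k+qk\log(n/k)$
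\end{tabular}
\end{center}
For the lower bound in the last row, take $c_1=\dots=c_{n-1}=1$ and $c_n=\dots=c_N=1/(N-n+1)$. Then $\kappa_k=k$ and $L_k'\ge k\log(e(n-1)/k)$.
\end{Remark}

\begin{Remark}\label{synthesis}
In \cite{XH}, a signal is called dictionary $k$-sparse if it equals $Dz$ with $\|z\|_0\le k$. For that class, (\ref{model}) can need $m\ge n$ even when $k=1$. Let $N=n+1$ and $D^*D=I_N-\frac1N\mathbf{1}\mathbf{1}^*$, so that $\sum_id_i=0$. If $m<n$, choose $h\in\ker A$ and $j$ with $d_j^*h=-1$. Then $\sum_{i\ne j}d_i^*h=1$, and
\[
\frac{d}{dt}\Big|_{t=0}\|D^*(d_j+th)\|_q^q=-q\Big(\frac nN\Big)^{q-1}-q\Big(\frac1N\Big)^{q-1}<0.
\]
So $x_0=d_j$ is not a solution of (\ref{model}) for its own measurements.
\end{Remark}

\section{Cost of the $\ell_q$-DRIP}\label{sec4}

Lastly, we compare the rates above with the number of measurements that the isometry property requires.

\begin{Definition}[$\ell_q$-DRIP, \cite{XH}]
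A real-linear map $\cA:\mathbb{H}^{n\times n}\to\RR^m$ has the $\ell_q$-DRIP of order $(2,k)$ with constants $\varphi,\psi>0$ if
\[
\varphi\|DZD^*\|_F^q\le\|\cA(DZD^*)\|_q^q\le\psi\|DZD^*\|_F^q
\]
for every $Z\in\mathbb{H}^{N\times N}$ of rank at most two with at most $k$ nonzero rows.
\end{Definition}

For $q=1$ this is the $\ell_1$-DRIP of \cite{XH}, up to normalization. The next result applies to all real-linear maps, whether or not they have the form (\ref{map}).

\begin{Theorem}\label{drip}
\begin{enumerate}
\item[(i)] For every Parseval frame and $0<q\le1$, the $\ell_q$-DRIP of order $(2,k)$ implies $m\ge2\min\{k,n\}-1$.
\item[(ii)] If $2\le k\le n\le N/2$, there is a Parseval frame $D\in\CC^{n\times N}$ such that, for every $0<q\le1$, the $\ell_q$-DRIP of order $(2,k)$ with constants $\varphi,\psi$ implies
\[
m\ge\min\Big\{\frac n4,\ \frac{qk\log(N/(4k))}{12\log(9\psi/\varphi)}\Big\}.
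\]
\end{enumerate}
\end{Theorem}

\begin{proof}
For (i), let $V$ be spanned by $s:=\min\{k,n\}$ linearly independent columns of $D$, and fix $0\ne x\in V$. The matrices $xh^*+hx^*$ with $h\in V$ form a real vector space of dimension $2s-1$. The lower DRIP inequality makes $\cA$ injective on it.

For (ii) we may assume $N>4k$. Put $r:=\lfloor k/2\rfloor\ge k/3$, and take $\cF$ from Lemma~\ref{code} with $M=N-n\ge N/2$. Then $P:=|\cF|$ satisfies
\begin{equation}\label{logP2}
\log P\ge\frac k6\log\frac{N}{4k}.
\end{equation}

\textbf{Step 1}: Construct the frame.

Let $G=(g_1,\dots,g_M)$ have independent standard complex Gaussian columns in $\CC^n$. For $S\in\cF$, put $x_S:=r^{-1/2}\sum_{j\in S}g_j$ and $X_S:=x_Sx_S^*/\|x_S\|_2^2$. For $S\ne S'$, corresponding coordinates of $x_S$ and $x_{S'}$ have correlation $\rho=|S\cap S'|/r\in[0,1/2)$. The density of the pair is at most $\big(\frac{1+\rho}{1-\rho}\big)^n\le3^n$ times that of two independent complex Gaussian vectors with covariance $(1+\rho)I_n$.

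The angle $\alpha$ between two independent uniformly distributed complex lines satisfies $\PP(\sin\alpha\le\delta)=\delta^{2n-2}$ for $0\le\delta\le1$. The Frobenius distance between the projections onto the lines is $\sqrt2\sin\alpha$. With $\delta:=P^{-2/n}/3$, and since $n\ge2$, we get
\[
\PP\big(\|X_S-X_{S'}\|_F\le\delta\big)\le3^n\delta^{2n-2}\le(3\delta)^n=P^{-2}.
\]
By a union bound, we can fix $G$ with nonzero columns so that all the $X_S$ are defined and are more than $\delta$ apart. For $0<\eta<1/\|G\|$, the matrix
\[
D:=\big((I_n-\eta^2GG^*)^{1/2},\ \eta G\big)\in\CC^{n\times N}
\]
is a Parseval frame.

\textbf{Step 2}: Compare volumes.

The DRIP applies to each $X_S$ and each $X_S-X_{S'}$, because $2r\le k$. So $\|\cA(X_S)\|_q^q\le\psi$, and $\|\cA(X_S)-\cA(X_{S'})\|_q^q>\varphi\delta^q$ for $S\ne S'$. The sets $\{v\in\RR^m:\|v-\cA(X_S)\|_q^q\le\varphi\delta^q/2\}$ are disjoint and lie in $\{v:\|v\|_q^q\le\psi+\varphi\delta^q/2\}$. Therefore
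\[
P\le\Big(1+\frac{2\psi}{\varphi\delta^q}\Big)^{m/q}\le\Big(\frac{9\psi}{\varphi}P^{2q/n}\Big)^{m/q}.
\]
If $m\le n/4$, this gives $q\log P\le2m\log(9\psi/\varphi)$, and (\ref{logP2}) completes the proof.
\end{proof}

\begin{Remark}
The gap between the DRIP and recovery can be exponential. For $q=1$, $k=2$ and $N\ge e^n$, the frame in (ii) needs $m\gtrsim n$ for a DRIP with bounded $\psi/\varphi$, while Theorem~\ref{upper} applies with $m=O(\log n)$. The gap also occurs for standard frames. Let $D$ consist of all $n^2$ time-frequency shifts of a window that has norm $n^{-1/2}$ and $b$ nonzero entries. If $sb\le n$, every $s$-sparse vector lies in $\Sigma_k$ with $k=sbn$. By (i), the DRIP of order $(2,k)$ needs $m\ge2n-1$. Theorem~\ref{upper} recovers all of $\Sigma_k$ from $O\big(sb(1+q\log\frac{n}{sb})\big)$ measurements.
\end{Remark}

\section{Conclusion}\label{sec5}

For $k\ge16N/n$, the worst Parseval frame with given column norms requires of order $\kappa_k+qL_k$ phaseless measurements for $\ell_q$-analysis minimization, uniformly in $0<q\le1$. Gaussian measurements attain this order. For $k\le n$, no Parseval frame requires more than the order $k+qk\log(n/k)$ that appears in \cite{XH}, although the $\ell_q$-DRIP with a bounded ratio of constants can require far more.

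Several questions remain. Our lower bound concerns one frame for each list of norms, and a particular frame may need fewer measurements. For $k<16N/n$ the two bounds need not match. The absolute constants are far from sharp. Finally, the results describe global minimizers of (\ref{model}) and do not provide an efficient algorithm at these rates.

\begin{thebibliography}{99}

\bibitem{AHY} D. Alonso-Guti\'errez, M. A. Hern\'andez Cifre and J. Yepes Nicol\'as, Further inequalities for the (generalized) Wills functional, \emph{Commun. Contemp. Math.} 23 (2021).

\bibitem{Ball} K. Ball, Volumes of sections of cubes and related problems, in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1376, Springer, 1989.

\bibitem{Barthe} F. Barthe, On a reverse form of the Brascamp--Lieb inequality, \emph{Invent. Math.} 134 (1998).

\bibitem{CENR} E. J. Cand\`es, Y. C. Eldar, D. Needell and P. Randall, Compressed sensing with coherent and redundant dictionaries, \emph{Appl. Comput. Harmon. Anal.} 31 (2011).

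\bibitem{CH} M. Cao and W. Huang, Sparse phase retrieval via $\ell_p$ $(0<p\le1)$ minimization, \emph{Int. J. Wavelets Multiresolut. Inf. Process.} 20 (2022).

\bibitem{CS} R. Chartrand and V. Staneva, Restricted isometry properties and nonconvex compressive sensing, \emph{Inverse Problems} 24 (2008).

\bibitem{FMPS} M. Fickus, D. G. Mixon, M. J. Poteet and N. Strawn, Constructing all self-adjoint matrices with prescribed spectrum and diagonal, \emph{Adv. Comput. Math.} 39 (2013).

\bibitem{FPRU} S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, The Gelfand widths of $\ell_p$-balls for $0<p\le1$, \emph{J. Complexity} 26 (2010); arXiv:1002.0672.

\bibitem{Gao} B. Gao, The $\ell_1$-analysis in phase retrieval with redundant dictionary, preprint, 2016.

\bibitem{GKM} M. Genzel, G. Kutyniok and M. M\"arz, $\ell^1$-analysis minimization and generalized (co-)sparsity: when does recovery succeed?, \emph{Appl. Comput. Harmon. Anal.} 52 (2021); arXiv:1710.04952.

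\bibitem{GPV} R. Giryes, Y. Plan and R. Vershynin, On the effective measure of dimension in the analysis cosparse model, \emph{IEEE Trans. Inform. Theory} 61 (2015).

\bibitem{GF} J.-J. Godeme and J. Fadili, Low complexity regularized phase retrieval, arXiv:2407.16413.

\bibitem{KR} M. Kabanava and H. Rauhut, Analysis $\ell_1$-recovery with frames and Gaussian measurements, \emph{Acta Appl. Math.} 140 (2015); arXiv:1306.1356.

\bibitem{LL} J. Lin and S. Li, Restricted $q$-isometry properties adapted to frames for nonconvex $l_q$-analysis, \emph{IEEE Trans. Inform. Theory} 62 (2016); arXiv:1602.06399.

\bibitem{Mou} J. Mourtada, Universal coding, intrinsic volumes, and metric complexity, preprint, 2023.

\bibitem{Vit} R. A. Vitale, The Wills functional and Gaussian processes, \emph{Ann. Probab.} 24 (1996).

\bibitem{VX} V. Voroninski and Z. Xu, A strong restricted isometry property, with an application to phaseless compressed sensing, \emph{Appl. Comput. Harmon. Anal.} 40 (2016); arXiv:1404.3811.

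\bibitem{XH} L. Xia and H. Huo, Stable recovery of complex dictionary-sparse signals from phaseless measurements, arXiv:2506.03961.

\bibitem{XX21} Y. Xia and Z. Xu, The recovery of complex sparse signals from few phaseless measurements, \emph{Appl. Comput. Harmon. Anal.} 50 (2021); arXiv:1911.11301.

\bibitem{XX25} Y. Xia and Z. Xu, Instance optimality in phase retrieval, arXiv:2510.22578.

\bibitem{XZ} Y. Xia and L. Zhou, The sampling complexity on nonconvex sparse phase retrieval problem, \emph{J. Nonlinear Var. Anal.} 7 (2023).

\end{thebibliography}

\end{document}
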